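# Observation noise doubles the exponent of the burn-in guarantee for recurrent neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated backpropagation through time restarts a recurrent network from the zero state on each training window of length $N$ and discards the first $m$ outputs. For networks that forget their initial state at rate $\lambda$, Schiller, Heinrich, Lopez and Müller (2026) bounded the squared output error relative to an optimally initialized benchmark by $O(\lambda^m)$, and the performance regret by $O(\lambda^{m/2})$. Both bounds assume a coercivity condition on the unknown minimizers. We remove this condition and improve both exponents. For arbitrary bounded data, the performance regret is $O(\lambda^m/(N-m))$, plus a term that vanishes when each sample enters the loss once. Our main result concerns analytic networks and noisy targets. With any fixed probability, the squared output error is of order $\lambda^{2m}$, up to a factor polynomial in $m$. No identifiability, convexity or growth condition is needed. For well-specified models, the bound is uniform in the amount of data and in the noise level. Examples show that both exponents are optimal.

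## 1 Introduction

On long sequences, recurrent neural networks (RNNs) are usually trained by truncated backpropagation through time (TBPTT; Williams and Peng, 1990). Starting each window from the zero state creates a transient, which is commonly kept out of the loss by a burn-in phase (Jaeger, 2002). The effect of truncation on gradients has been studied by Tallec and Ollivier (2017), Miller and Hardt (2019), and Aicher et al. (2019).

Schiller et al. (2026), henceforth SHLM, studied its effect on the learned model. Their accuracy and performance bounds assume that the loss gap between certain minimizers dominates the squared distance between their outputs. Later work also relies on growth conditions. Schiller and Müller (2026a) allow non-unique optimal outputs and show that, under a reachability assumption, a cumulative turnpike property is equivalent to coercivity. Schiller and Müller (2026b) analyze a scheme with both past and future context. They obtain an optimality gap that is quadratic in the gradient truncation error, under a Polyak–Łojasiewicz inequality. Such conditions are rarely verifiable for nonconvex, overparameterized networks.

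This leaves two questions.

1. *Which guarantees hold without a condition on the loss landscape?*
2. *What is their true rate in the burn-in length?*

Our starting point is that the gap between the learned outputs is essentially the gradient of the training regret with respect to the targets. Chazal et al. (2007) used the corresponding identity to prove that nearest-point maps are $\tfrac12$-Hölder stable in $L^1$. For analytic networks, we show that the regret oscillates only a few times along any line, however long the data set is. This removes the square root. The count combines polynomial approximation with semialgebraic geometry, in the manner of Yomdin and Comte (2004). Averaging over noise to avoid degenerate instances is the viewpoint of smoothed analysis (Spielman and Teng, 2004).

We obtain the following answers.

- *Regret:* Stability alone gives performance regret $O(\lambda^m/(N-m))$, up to a coverage term.
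- *Accuracy:* Noise and analyticity replace coercivity and improve $\lambda^m$ to $\lambda^{2m}$.
- *Limits:* These exponents are optimal. Without noise, the output error need not decay at all.

## 2 Recurrent neural networks

We consider networks

$$h_t=f(h_{t-1},x_t;\theta),\qquad y_t=g(h_t,x_t;\theta),$$

with $h_t\in\mathbb R^{d_h}$, $y_t\in\mathbb R^{d_y}$ and $\theta\in\Theta\subset\mathbb R^n$. Initial states lie in a set $\mathcal H\ni0$. We write $y_t(h_0,\theta,X)$ for the output at time $t$ under the input sequence $X$. Put $z=(h_0,\theta)$, $Z=\mathcal H\times\Theta$ and $p=d_h+n$. Norms are Euclidean unless stated otherwise.

## 3 Training RNNs using TBPTT

### 3.1 Data segmentation

The data are inputs $X^{\mathrm d}=(x_t^{\mathrm d})_{t=1}^T$ and targets $(y^{\mathrm d}_t)_{t=1}^T$. There are $S$ windows of length $N$, starting at $1=s_1<\dots<s_S=T-N+1$. Position $j$ of window $i$ corresponds to time $t(i,j)=s_i+j-1$, and $X_i^{\mathrm d}$ denotes the inputs of that window.

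For a burn-in length $0\le m<N$, the last $K:=N-m$ positions of each window are *scored*. As in Theorem 2 of SHLM, we assume that consecutive windows overlap in at least $m$ samples, that is, $s_i-s_{i-1}\le K$. Sums over $(i,j)$ run over scored positions, and sums over $t$ run over $m<t\le T$.

Let $w_t$ be the number of windows that score time $t$, and define

$$\bar w:=\max_t w_t,\qquad \beta:=\frac1{T-m}\sum_t\Big(1-\frac{w_t}{\bar w}\Big).$$

Then $1\le w_t\le\bar w\le\min\{K,S\}$ and $\sum_tw_t=SK$.

The windows are *equally spaced* if $s_i-s_{i-1}=q$ for all $i$. They *tile* if $q=K$, in which case $\bar w=1$ and $\beta=0$. More generally, if $q$ divides $K$, then $\bar w\le K/q$ and $T-m=K+(S-1)q$. Hence $\beta\le(K-q)/(T-m)$.

### 3.2 Training performance

A trained network is evaluated in a single pass over the data:

$$P(h_0,\theta):=\frac1{T-m}\sum_t\|y_t(h_0,\theta,X^{\mathrm d})-y_t^{\mathrm d}\|^2 .$$

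## 4 Guarantees for truncated learning without coercivity

### 4.1 An optimization perspective

The TBPTT problem and the benchmark problem of SHLM are

$$V^*=\min_{\theta\in\Theta}\frac1{SK}\sum_{i,j}\|y_j(0,\theta,X_i^{\mathrm d})-y^{\mathrm d}_{t(i,j)}\|^2,$$

$$V^{\mathrm b}=\min_{z\in Z}\frac1{SK}\sum_{i,j}\|y_{t(i,j)}(z,X^{\mathrm d})-y^{\mathrm d}_{t(i,j)}\|^2 .$$

Let $\theta^*$ and $z^{\mathrm b}$ be any minimizers, and put $z^*=(0,\theta^*)$. Besides the training regret $V^*-V^{\mathrm b}$, we study the output errors and the performance regret:

$$A:=\frac1S\sum_{i,j}\|y_j(z^*,X_i^{\mathrm d})-y_{t(i,j)}(z^{\mathrm b},X^{\mathrm d})\|^2,$$

$$A_T:=\frac1{T-m}\sum_t\|y_t(z^*,X^{\mathrm d})-y_t(z^{\mathrm b},X^{\mathrm d})\|^2,\qquad \mathcal R:=P(z^*)-P(z^{\mathrm b}).$$

Theorems 1 and 2 of SHLM give $V^*-V^{\mathrm b}=O(\lambda^m/K)$ and

$$A=O(\lambda^m),\qquad A_T=O\Big(\frac{S\lambda^m}{T-m}\Big),\qquad \mathcal R=O\Big(\sqrt{\frac{S\lambda^m}{T-m}}\Big).\tag{1}$$

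The bounds (1) need a condition involving a third problem, in which each window has its own free initial state. The losses $V^*$ and $V^{\mathrm b}$ must exceed its optimal value by at least $\mu>0$ times the mean squared distance of the respective outputs from its optimal outputs. The constants in (1) blow up as $\mu\to0$.

### 4.2 Main results

The first assumption collects the stability and boundedness hypotheses of SHLM.

**Assumption 1.** There are $B,C_0>0$ and $\lambda\in(0,1)$ such that the following holds for all $\theta\in\Theta$ and all contiguous pieces $X$ of $X^{\mathrm d}$. Runs started in $\mathcal H$ have states and outputs of norm at most $B$. For any states $h,h'$ visited by such runs,

$$\|y_t(h,\theta,X)-y_t(h',\theta,X)\|\le C_0\lambda^t\|h-h'\|.$$

**Theorem 1.** *Let Assumption 1 hold, and let $\|y_t^{\mathrm d}\|\le B$ for all $t$. Then*

$$\mathcal R\le\frac{8C_0B^2}{1-\lambda}\cdot\frac{\lambda^{m+1}}{N-m}+\min\big\{4B^2\beta,\ 4B\sqrt{\beta A_T}\big\}.$$

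The proof is in Appendix A.1. The last term is zero for tiling windows and $O(K/(T-m))$ for stride one. Since $T-m\le SK$, the theorem also recovers the last bound in (1) whenever the second holds.

Output accuracy requires more, as Section 5 shows. We add one assumption on the architecture and one on the measurements. Neither refers to the minimizers.

**Assumption 2.** The set $Z$ is compact and semialgebraic. There is $r_0>0$ such that, for every $t$ and every contiguous piece $X$ of $X^{\mathrm d}$, the map $z\mapsto y_t(z,X)$ extends holomorphically to $\{z\in\mathbb C^p:\operatorname{dist}_\infty(z,Z)<r_0\}$, with norm at most $B$.

The extension exists for contractive networks with analytic activations, with constants independent of the input sequence (Lemma 6). Examples are linear and tanh Elman networks with bounded weights and a recurrent matrix of norm at most $\lambda$, and contractive gated networks.

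**Assumption 3.** The targets are $y_t^{\mathrm d}=\bar y_t+\sigma\xi_t$, where $0<\sigma\le1$ and $\|\bar y_t\|\le B$. The inputs and the signal $\bar y$ are deterministic. The vector $\xi=(\xi_t)_{t>m}$ has a positive, locally Lipschitz density $\pi$. For every unit vector $u$,

$$\mathbb E\langle u,\xi\rangle^2\le1,\qquad \mathbb E\big(\partial_u\log\pi(\xi)\big)^2\le\kappa .$$

This covers independent Gaussian or Laplace noise, and its images under well-conditioned linear filters. The signal need not come from the model class. Its distance from that class is

$$\varrho:=\min_{z\in Z}\Big(\sum_t\|y_t(z,X^{\mathrm d})-\bar y_t\|^2\Big)^{1/2}.$$

**Theorem 2 (informal).** *Let Assumptions 1–3 hold, and let the windows be equally spaced. Let $\tilde O$ hide a polynomial in $m+\log K$ that does not depend on $S$, $T$, $\sigma$ or the signal.*

1. *Output accuracy:*
$$\mathbb E\sqrt A+\sqrt{\frac{T-m}S}\;\mathbb E\sqrt{A_T}=\tilde O\Big(\bar w^{1/4}\lambda^m\Big(1+\frac{\min\{\varrho,\sqrt S\}}\sigma\Big)\Big).$$
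2. *Regret:*
$$\mathbb E|V^*-V^{\mathrm b}|=\tilde O\Big(\frac{\lambda^{2m}}{K}+\frac{\lambda^m}{K}\cdot\frac{\sigma+\min\{\varrho,\sqrt S\}}{\sqrt S}\Big).$$
*For tiling windows, the same bound holds for $\mathbb E|\mathcal R|$.*

The precise version is Theorem 3 in Appendix A.3. It also covers irregular segmentations, and it shows that $\bar w^{1/4}$ can be dropped unless $\sigma<\lambda^m\sqrt S<\sigma\sqrt{\bar w}$.

By Markov's inequality, the first statement replaces $\lambda^m$ by $\lambda^{2m}$ in both accuracy bounds of (1), with any fixed probability. For example, let $\varrho=0$ and let the windows tile. Then $A=\tilde O(\lambda^{2m})$ with probability $0.99$, for every data length and every noise level. As $S\to\infty$, the expected performance regret becomes $\tilde O(\lambda^{2m}/K)$, compared with $O(\lambda^{m/2}/\sqrt K)$ in (1).

**Remark 1.** The hidden polynomial has degree $O(p)$, so Theorem 2 describes rates for a fixed architecture and is not a numerical estimate for large networks. Under persistent model mismatch, the accuracy bound contains the factor $\sqrt S/\sigma$. On instances with a large coercivity constant, (1) can then be smaller for short burn-in phases. Proposition 1 shows that this factor is necessary in general.

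## 5 Examples

The following examples are analyzed in Appendix B. In both, the windows tile and

$$x_t^{\mathrm d}=1,\qquad h_t=\lambda h_{t-1}+(1-\lambda)x_t,\qquad\mathcal H=[0,2].\tag{2}$$

The symbol $c_\lambda$ denotes positive constants depending only on $\lambda$.

**Proposition 1.** *Let $y_t=\theta h_t$ with $\Theta=\{-1,1\}$, which satisfies Assumptions 1 and 2. Let $m\ge0$, $K\ge2$ and $S\ge10/(1-\lambda)$. There is a signal $\bar y$, bounded by $3/(1-\lambda)^2$, such that the following statements hold.*

1. *For $y^{\mathrm d}=\bar y$, we have $\mathcal R\ge c_\lambda\lambda^m/K$ and $A\ge4(1-\lambda)^2K$, for all minimizers.*
2. *For $y^{\mathrm d}=\bar y+\sigma\xi$ with standard Gaussian $\xi$ and $0<\sigma\le1$,*
$$\mathbb E\sqrt A\ge c_\lambda\min\{\sqrt K,\ \lambda^m\sqrt S/\sigma\}.$$

*Moreover, $A\ge c_\lambda\lambda^{2m}$ for every target sequence.*

Thus the rate in Theorem 1 is optimal. For tiling windows, the bound on $\mathbb E\sqrt A$ in Theorem 2, together with the trivial bound $2B\sqrt K$, is optimal up to the hidden polynomial. This holds both for $\varrho=0$ and for the worst signal.

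Without noise, the output error need not decay with $m$, even when it is measured to the set of all optimal benchmark outputs. This is consistent with SHLM, because no uniform coercivity constant exists in this example.

**Proposition 2.** *For every $m$ with $\lambda^{m+1}\le1/64$, there is a two-parameter network satisfying Assumption 1 with $C_0=1$ and $B=2$, together with Gaussian data satisfying $\varrho=0$, $\sigma=1$ and $K=S=2$, such that $\mathbb E\sqrt A\ge c_\lambda\lambda^{m/2}$.*

Stability and noise alone therefore cannot improve the exponent for $A$ in (1). Some uniform regularity, such as Assumption 2, is needed.

## 6 Conclusions

The regret of truncated learning can be bounded without coercivity. For analytic networks and noisy targets, so can the output error, and its optimal exponent is twice the one in (1). Like those of SHLM, our results concern global minimizers. Theorem 2 does not cover ReLU networks, or autoregressive tasks in which the noise also enters the inputs.

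## References

- C. Aicher, N. J. Foti and E. B. Fox (2019). Adaptively truncating backpropagation through time to control gradient bias. arXiv:1905.07473.
- S. Basu, R. Pollack and M.-F. Roy (2006). *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer.
- F. Chazal, D. Cohen-Steiner and Q. Mérigot (2007). Stability of boundary measures. arXiv:0706.2153.
- H. Jaeger (2002). A tutorial on training recurrent neural networks. GMD Report 159.
- J. Miller and M. Hardt (2019). Stable recurrent models. ICLR.
- J. Renegar (1992). On the computational complexity and geometry of the first-order theory of the reals, I–III. *J. Symbolic Comput.* 13.
- J. D. Schiller, M. Heinrich, V. G. Lopez and M. A. Müller (2026). Tuning the burn-in phase in training recurrent neural networks improves their performance. arXiv:2602.10911.
- J. D. Schiller and M. A. Müller (2026a). Turnpike properties in nonlinear system identification. arXiv:2609.02071.
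- J. D. Schiller and M. A. Müller (2026b). Truncated backpropagation through time induces a two-sided gradient turnpike property. arXiv:2611.07415.
- D. A. Spielman and S.-H. Teng (2004). Smoothed analysis of algorithms. *J. ACM* 51.
- C. Tallec and Y. Ollivier (2017). Unbiasing truncated backpropagation through time. arXiv:1705.08209.
- R. J. Williams and J. Peng (1990). An efficient gradient-based algorithm for on-line training of recurrent network trajectories. *Neural Comput.* 2.
- Y. Yomdin and G. Comte (2004). *Tame Geometry with Application in Smooth Analysis*. Springer.

## A Theoretical analysis

The notation $\lesssim$ hides constants that depend only on $B,C_0,\lambda,d_y,r_0,\kappa$ and $Z$. The letter $c$ denotes absolute constants. We put

$$\varepsilon:=\lambda^m\sqrt S,\qquad \ell:=2+m+\log K.$$

We set $\gamma:=1+\log\bar w$ for equally spaced windows, and $\gamma:=\bar w$ otherwise. In both cases $1\le\gamma\le\bar w$.

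### A.1 The lifted optimization problems

Let $Q$ copy a sequence into the scored window positions, so that $(Qv)_{j|i}=v_{t(i,j)}$. Then $Q^\top Q$ multiplies entry $t$ by $w_t$. Consequently,

$$\|Q\|=\sqrt{\bar w}\le\sqrt K,\qquad\|v\|\le\|Qv\|\le\|Q^\top Qv\|.\tag{3}$$

For $z=(h_0,\theta)$, define

$$a(z)_{j|i}:=y_j(0,\theta,X_i^{\mathrm d}),\qquad b(z)_t:=y_t(z,X^{\mathrm d}),\qquad r:=a-Qb.$$

For a target sequence $y$, put

$$L_a:=\|a-Qy\|^2,\qquad L_b:=\|Q(b-y)\|^2,\qquad\Delta:=L_a-L_b .$$

Then $z^*$ minimizes $L_a$ over $Z$, and $z^{\mathrm b}$ minimizes $L_b$. We write

$$G(y):=\min L_a-\min L_b=SK(V^*-V^{\mathrm b}),\qquad\Gamma:=b(z^{\mathrm b})-b(z^*).$$

For $z\in\{z^*,z^{\mathrm b}\}$ and any $z'\in Z$, optimality gives

$$\Delta(z^*)\le G(y)\le\Delta(z^{\mathrm b}),\qquad L_b(z)-L_b(z')\le|\Delta(z)|+|\Delta(z')|.\tag{4}$$

**Lemma 1 (Transients).** *Under Assumption 1, for every $z\in Z$ and every sequence $v$,*

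$$\sum_{i,j}\|r_{j|i}\|\le\frac{C_0BS\lambda^{m+1}}{1-\lambda},\qquad\|r\|+\|Q^\top r\|\lesssim\varepsilon,\qquad|\langle r,Qv\rangle|\lesssim\varepsilon\sqrt{\gamma/\bar w}\,\|Qv\|.$$

*Proof.* The entry $r_{j|i}$ compares the runs on $X_i^{\mathrm d}$ started from $0$ and from $h_{s_i-1}$. Hence $\|r_{j|i}\|\le C_0B\lambda^j$. This gives the first bound and $\|r\|\lesssim\varepsilon$.

Pairs $(i,j)$ with the same time $t$ have distinct $j$, so $\|(Q^\top r)_t\|\lesssim\lambda^m$. It follows that $\|Q^\top r\|^2\lesssim\lambda^m\sum_{i,j}\|r_{j|i}\|\lesssim\varepsilon^2$.

By the Cauchy–Schwarz inequality,

$$|\langle r,Qv\rangle|^2\le\|Qv\|^2\sum_t\frac{\|(Q^\top r)_t\|^2}{w_t}\lesssim\|Qv\|^2\,\frac{\lambda^{2m}}{\bar w}\sum_{i,j}\lambda^{j-m-1}\frac{\bar w}{w_{t(i,j)}} .$$

It remains to bound the last sum by a constant times $S\gamma$. This is immediate if $\gamma=\bar w$.

For spacing $q$, put $l=j-m-1$. If $l>(K-1)/2$, then $\bar w\le K\le2l$. Otherwise, window $i-d$ scores the same sample whenever $0\le d\le\min\{i-1,(K-1)/(2q)\}$. Since $\bar w\le\lceil K/q\rceil$, this gives

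$$w_{t(i,j)}\ge\min\{i,\lceil K/(2q)\rceil\}\ge\min\{i,\bar w/2\}.$$

In both cases, $\bar w/w_{t(i,j)}\le2+2l+(\bar w/i)\mathbf 1_{\{i\le\bar w\}}$. Summing against $\lambda^l$ gives at most a constant times $S+\bar w(1+\log\bar w)\le2S\gamma$. ∎

*Proof of Theorem 1.* We apply the comparison argument of SHLM (their Lemma 1) at both minimizers. Outputs and targets have norm at most $B$, so $|\Delta(z)|\le4B\sum_{i,j}\|r_{j|i}\|$.

Put $l_t=\|b(z^*)_t-y_t^{\mathrm d}\|^2-\|b(z^{\mathrm b})_t-y_t^{\mathrm d}\|^2$. By (4) and Lemma 1,

$$\sum_tw_tl_t=L_b(z^*)-L_b(z^{\mathrm b})\le\frac{8C_0B^2S\lambda^{m+1}}{1-\lambda}.$$

Now write

$$\mathcal R=\frac{\sum_tw_tl_t}{\bar w(T-m)}+\frac1{T-m}\sum_t\Big(1-\frac{w_t}{\bar w}\Big)l_t .$$

Since $\bar w(T-m)\ge SK$, the first term has the required bound. The second is at most $4B^2\beta$, because $l_t\le4B^2$. It is also at most $4B\sqrt{\beta A_T}$, by $l_t\le4B\|\Gamma_t\|$ and Cauchy–Schwarz. ∎

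### A.2 The gradient of the training regret

Assumptions 1–3 are in force in Sections A.2 and A.3. Put

$$\nu:=\sigma+\min\{\varrho,\sqrt S\},\qquad U:=\varepsilon(\varepsilon+\sqrt\gamma\,\nu),\qquad\zeta:=\lambda^{4m}/K^3 .$$

The argument has four steps.

1. We approximate all outputs by polynomials in $z$ of degree $O(\ell)$ (Lemma 2).
2. We show that $G$ has size about $U$ (Lemma 3).
3. We show that the total variation of $G$ along a segment is not much larger than this (Lemma 4).
4. We average over the noise to bound $\nabla G$ (Lemma 5).

**Lemma 2 (Polynomial approximation).** *There is a finite cover of $Z$ by compact semialgebraic sets $Z_\alpha\subset Z$, depending only on $Z$ and $r_0$, with the following property. There are real polynomial maps $\tilde a_\alpha,\tilde b_\alpha$ of degree at most $k\lesssim\ell$ such that*

$$\|a-\tilde a_\alpha\|,\ \|Q(b-\tilde b_\alpha)\|\le B\zeta\sqrt{SK}\quad\text{on }Z_\alpha.\tag{5}$$

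*Moreover, there is a subspace $\mathcal W$ of dimension $\lesssim\ell^p$, independent of the targets, such that for all $z\in Z$,*

$$\operatorname{dist}(Q^\top a(z),\mathcal W),\ \operatorname{dist}(Q^\top Qb(z),\mathcal W)\le B\zeta K\sqrt S.\tag{6}$$

*Proof.* Cover $Z$ by finitely many sets $Z_\alpha=\{z\in Z:\|z-z_\alpha\|_\infty\le r_0/2\}$ with $z_\alpha\in Z$.

Let $F$ be one of the maps $a_{j|i}$ or $b_t$. It has the extension of Assumption 2, where for $a_{j|i}$ we use $0\in\mathcal H$. For $z\in Z_\alpha$, the map $\tau\mapsto F(z_\alpha+\tau(z-z_\alpha))$ is holomorphic and bounded by $B$ on $|\tau|<2$. By Cauchy's estimates, the degree-$k$ Taylor polynomial of $F$ at $z_\alpha$ has error at most $B2^{-k}$ on $Z_\alpha$. Taking real parts and $k=2+\lceil\log_2(1/\zeta)\rceil$ proves (5).

Let $\mathcal W$ be spanned by the coefficient vectors of all $Q^\top\tilde a_\alpha$ and $Q^\top Q\tilde b_\alpha$. Each of these maps has at most $(k+1)^p$ coefficient vectors. Now (6) follows from (3) and (5). ∎

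Let $\Pi$ be the orthogonal projector onto $\mathcal W$, and define

$$\Xi(\xi):=1+\|\Pi\xi\|+\|\xi\|/\sqrt{SK}.$$

Assumption 3 and $T-m\le SK$ give

$$\mathbb E\,\Xi^2\le3(1+\dim\mathcal W+d_y)\lesssim\ell^p.\tag{7}$$

The next two lemmas are deterministic. They hold for every vector $\xi$, with $y=\bar y+\sigma\xi$.

**Lemma 3 (Localization).** *All minimizers satisfy*

$$\|Q\Gamma\|\lesssim\Xi\big(\varepsilon+\sqrt{\bar w}(\sigma+\varrho)\big),\qquad|\Delta(z^*)|+|\Delta(z^{\mathrm b})|+|G(y)|\lesssim\Xi U.$$

*Proof.* We adapt the usual basic inequality for least squares. Let $v$ be either $Q^\top r(z)$ or $Q^\top Q(b(z)-b(z'))$. By (6) and $\zeta K^{3/2}S\le\varepsilon^2$,

$$|\langle v,\xi\rangle|\le\|v\|\|\Pi\xi\|+2B\zeta K\sqrt S\|\xi\|\lesssim\Xi(\|v\|+\varepsilon^2).\tag{8}$$

Put $e(z)=\|Q(b(z)-\bar y)\|$. Expanding the square gives

$$\Delta=\|r\|^2-2\sigma\langle Q^\top r,\xi\rangle+2\langle r,Q(b-\bar y)\rangle .$$

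We bound the last inner product either by the last estimate of Lemma 1, or by $2B\sum_{i,j}\|r_{j|i}\|\lesssim\varepsilon\sqrt S$. With (8) and $\sigma\le1$, this yields for all $z\in Z$

$$|\Delta(z)|\lesssim\Xi\varepsilon(\varepsilon+\sigma)+\varepsilon\min\big\{\sqrt{\gamma/\bar w}\,e(z),\ \sqrt S\big\}.\tag{9}$$

Let $z^0$ attain $\varrho$, so that $e_0:=e(z^0)\le\sqrt{\bar w}\varrho$. For $z\in\{z^*,z^{\mathrm b}\}$,

$$e(z)^2-e_0^2=L_b(z)-L_b(z^0)+2\sigma\langle Q^\top Q(b(z)-b(z^0)),\xi\rangle .$$

The first vector in the inner product has norm at most $\sqrt{\bar w}(e(z)+e_0)$. Thus (4), (8) and (9) give

$$e(z)^2-e_0^2\lesssim\eta\,(e(z)+e_0+\varepsilon),\qquad\text{where }\eta:=\Xi(\varepsilon+\sqrt{\bar w}\sigma)\ge\varepsilon .$$

Solving this quadratic inequality, we get

$$e(z)\lesssim e_0+\eta\le\Xi\big(\varepsilon+\sqrt{\bar w}(\sigma+\varrho)\big).$$

The first claim follows from $\|Q\Gamma\|\le e(z^*)+e(z^{\mathrm b})$.

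For the second claim, use the first entry of the minimum in (9) if $\varrho\le\sqrt S$, and the second entry otherwise. In both cases $|\Delta(z)|\lesssim\Xi U$. The bound on $G$ then follows from (4). ∎

As in Chazal et al. (2007), we introduce convex potentials:

$$\Phi_a(y):=\max_{z\in Z}\big(2\langle a(z),Qy\rangle-\|a(z)\|^2\big),\qquad\Phi_b(y):=\max_{z\in Z}\big(2\langle Qb(z),Qy\rangle-\|Qb(z)\|^2\big).$$

Their maximizers are the minimizers of $L_a$ and $L_b$, and $G=\Phi_b-\Phi_a$. Both potentials are Lipschitz with constant $\Lambda:=2BK\sqrt S$, so they are differentiable almost everywhere. Each maximizer supplies a subgradient. Hence, for almost every $y$ and all minimizers,

$$\tfrac12\nabla G(y)=Q^\top Qb(z^{\mathrm b})-Q^\top a(z^*)=Q^\top Q\Gamma-Q^\top r(z^*).\tag{10}$$

We also need effective quantifier elimination (Renegar, 1992; Basu et al., 2006, Chapter 14). Say that a set has *complexity at most* $M\ge2$ if it is a Boolean combination of sign conditions on at most $M$ real polynomials of degree at most $M$.

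**Fact.** *There is an absolute constant $c$ with the following property. If a subset of $\mathbb R^{p'}\times\mathbb R^l$, with $p'\ge1$ and $l\in\{1,2\}$, has complexity at most $M$, then its projection to $\mathbb R^l$ has complexity at most $M^{cp'}$.*

**Lemma 4 (Variation along segments).** *For every $\xi$ and every unit vector $u$,*

$$\sigma\int_0^1\big|\partial_uG\big(\bar y+\sigma(\xi+su)\big)\big|\,ds\lesssim\ell^{cp}\,\Xi(\xi)\,U.$$

*Proof.* Put $y_s=\bar y+\sigma(\xi+su)$, $\phi(s)=\Phi_b(y_s)$ and $\psi(s)=\Phi_a(y_s)$. The left-hand side equals $\int_0^1|\phi'-\psi'|$. We write $\Xi=\Xi(\xi)$.

*Approximation.* Define $\tilde\phi$ and $\tilde\psi$ like $\phi$ and $\psi$, but with $\tilde b_\alpha$ and $\tilde a_\alpha$, maximizing over $\alpha$ and $z\in Z_\alpha$. Put $F=\tilde\phi-\tilde\psi$. On $[0,1]$ we have $\|Qy_s\|\lesssim K\sqrt S\,\Xi$, so (5) gives

$$|\phi-\psi-F|\lesssim\zeta K^{3/2}S\,\Xi\le\varepsilon^2\Xi.\tag{11}$$

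Also $\Xi(\xi+su)\le3\Xi$. Lemma 3 and (11) therefore imply $\sup_{[0,1]}|F|\lesssim\Xi U$.

*Counting oscillations.* The set $\{(s,\tau):\tau\le\tilde\psi(s)\}$ is the projection of

$$\bigcup_\alpha\big\{(z,s,\tau):z\in Z_\alpha,\ \tau\le2\langle\tilde a_\alpha(z),Qy_s\rangle-\|\tilde a_\alpha(z)\|^2\big\}.$$

For each $\alpha$, the entire data set enters through a single polynomial of degree at most $2k$. The union thus has complexity $\lesssim\ell$, independently of $S$ and $T$. By the Fact, its projection has complexity $\lesssim\ell^{cp}$. The same holds for $\tilde\phi$.

For any level $v\in\mathbb R$,

$$\{s:F(s)>v\}=\{s:\exists\tau\ \text{ with }\ \tau+v\le\tilde\phi(s)\ \text{ and }\ \tau>\tilde\psi(s)\}.$$

A second application of the Fact, with $p'=1$, shows that this subset of $\mathbb R$ has complexity $\lesssim\ell^{cp}$. Counting the roots of its defining polynomials, we see that it is a union of at most $M\lesssim\ell^{cp}$ intervals or points, uniformly in $v$.

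Let $J=\lceil K\lambda^{-2m}\rceil$ and $F_l=F(l/J)$. For each $v$, the sequence $\mathbf 1_{\{F_l>v\}}$ changes value at most $2M$ times. Hence

$$\sum_{l=1}^J|F_l-F_{l-1}|=\int_{\mathbb R}\sum_{l=1}^J\big|\mathbf 1_{\{F_l>v\}}-\mathbf 1_{\{F_{l-1}>v\}}\big|\,dv\le4M\sup_{[0,1]}|F|.\tag{12}$$

*Convexity.* On each interval $((l-1)/J,l/J)$, the function $\phi'$ differs from its mean by at most its oscillation there. Since $\phi'$ is monotone and bounded by $\Lambda$, these oscillations sum to at most $2\Lambda$. The same holds for $\psi'$. Using (11) and (12), we obtain

$$\int_0^1|\phi'-\psi'|\le\sum_{l=1}^J\Big|(\phi-\psi)\big(\tfrac lJ\big)-(\phi-\psi)\big(\tfrac{l-1}J\big)\Big|+\frac{4\Lambda}J\lesssim M\Xi U+J\zeta K^{3/2}S\,\Xi+\frac\Lambda J .$$

Finally, $J\zeta K^{3/2}S\le2\varepsilon^2$, $\Lambda/J\le2B\varepsilon^2$ and $\varepsilon^2\le U$. ∎

**Lemma 5 (Averaging).** *We have $\mathbb E\|\nabla G(y^{\mathrm d})\|\lesssim\ell^{cp}\,U/\sigma$.*

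*Proof.* Fix a unit vector $u$. The density $\pi$ is absolutely continuous on lines, so

$$\pi(x)\le\int_0^1(\pi+|\partial_u\pi|)(x-su)\,ds .$$

For any measurable $H\ge0$, Fubini's theorem, Cauchy–Schwarz and Assumption 3 then give

$$\mathbb EH(\xi)\le\int(\pi+|\partial_u\pi|)(x)\int_0^1H(x+su)\,ds\,dx\le(1+\sqrt\kappa)\Big(\mathbb E\Big[\int_0^1H(\xi+su)\,ds\Big]^2\Big)^{1/2}.$$

Take $H(x)=|\partial_uG(\bar y+\sigma x)|$. Lemma 4 and (7) yield $\mathbb E|\partial_uG(y^{\mathrm d})|\lesssim\ell^{cp}U/\sigma$. Summing over an orthonormal basis of $\mathcal W$ gives the claimed bound for $\Pi\nabla G$.

By (6) and (10), the component of $\nabla G$ orthogonal to $\mathcal W$ has norm at most $4B\zeta K\sqrt S\le4B\varepsilon\le4BU/\sigma$. ∎

### A.3 Accuracy and regret for noisy targets

We can now state Theorem 2 precisely.

**Theorem 3.** *Let Assumptions 1–3 hold, and put*

$$\chi:=\sqrt\gamma+\min\Big\{\frac\varepsilon\sigma,\frac{\sqrt{\bar w}\,\sigma}\varepsilon\Big\}\le\sqrt\gamma+\bar w^{1/4}.$$

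*There are an absolute constant $c$ and a constant $C=C(B,C_0,\lambda,d_y,r_0,\kappa,Z)$ such that every measurable choice of minimizers satisfies the following bounds.*

1. *Output accuracy:*
$$\mathbb E\sqrt A+\sqrt{\frac{T-m}S}\;\mathbb E\sqrt{A_T}\le C\ell^{cp}\,\chi\,\frac\nu\sigma\,\lambda^m.$$
2. *Regret:*
$$\mathbb E|V^*-V^{\mathrm b}|\le C\ell^{cp}\,\frac{\lambda^m}K\Big(\lambda^m+\nu\sqrt{\frac\gamma S}\Big).$$
*For tiling windows, the same bound holds for $\mathbb E|\mathcal R|$.*

*Proof.* The targets have a density, so (10) holds almost surely. By (3) and Lemmas 1 and 5,

$$\mathbb E\|Q\Gamma\|\le\mathbb E\|Q^\top Q\Gamma\|\lesssim\ell^{cp}\,\frac U\sigma=\ell^{cp}\,\varepsilon\,\frac\nu\sigma\Big(\sqrt\gamma+\frac\varepsilon\nu\Big).\tag{13}$$

We claim that

$$\mathbb E\|Q\Gamma\|\lesssim\ell^{cp}\,\varepsilon\,\frac\nu\sigma\,\chi.\tag{14}$$

If $\nu\ge\varepsilon$, this follows from (13). Otherwise $\nu<\varepsilon\le\sqrt S$, which forces $\nu=\sigma+\varrho$. Lemma 3 and (7) then give

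$$\mathbb E\|Q\Gamma\|\lesssim\ell^{p}(\varepsilon+\sqrt{\bar w}\,\nu)\le\ell^p\,\varepsilon\,\frac\nu\sigma\Big(1+\frac{\sqrt{\bar w}\,\sigma}\varepsilon\Big).$$

Taking the smaller of this bound and (13), and using $\varepsilon/\nu\le\varepsilon/\sigma$, proves (14).

Now

$$\sqrt{SA}=\|r(z^*)-Q\Gamma\|\lesssim\varepsilon+\|Q\Gamma\|,\qquad\sqrt{(T-m)A_T}=\|\Gamma\|\le\|Q\Gamma\|.$$

Dividing by $\sqrt S$ and applying (14) proves the first statement.

For the second, Lemma 3 and (7) give $\mathbb E|G|\lesssim\ell^pU$, and we divide by $SK$. For tiling windows, $SK\,\mathcal R=L_b(z^*)-L_b(z^{\mathrm b})$. By (4), this lies between $0$ and $|\Delta(z^*)|+|\Delta(z^{\mathrm b})|$, so Lemma 3 applies again. ∎

**Remark 2.** For every segmentation, Cauchy–Schwarz gives $|\mathcal R|\le\sqrt{A_T}\,(4B+2\|\xi\|/\sqrt{T-m})$. The second factor has a bounded second moment. Applying Markov's inequality to both factors shows that, with probability at least $1-\delta$,

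$$|\mathcal R|\lesssim\delta^{-3/2}\,\ell^{cp}\,\chi\,\frac\nu\sigma\,\lambda^m\sqrt{\frac S{T-m}} .$$

The exponent in the last bound of (1) therefore also doubles when the windows do not tile.

### A.4 Networks that satisfy the assumptions

**Lemma 6.** *Let the inputs lie in a compact set $\mathcal X$. Let $\Theta$ and $\mathcal H\ni0$ be compact and semialgebraic, with $\mathcal H$ convex and invariant under $f$. Suppose that $f$ and $g$ are real analytic near $\mathcal H\times\mathcal X\times\Theta$, and that $\|\partial_hf\|\le\lambda<1$ on this set in some induced norm. Then Assumptions 1 and 2 hold, with constants independent of the input sequence and its length.*

*Proof.* The map $f$ is a $\lambda$-contraction on $\mathcal H$, and $g$ is bounded and Lipschitz there. This gives Assumption 1.

Extend the state norm to complex vectors by $\|v\|=\max_\varphi\|\operatorname{Re}(e^{\mathrm i\varphi}v)\|$. This preserves the induced norms of real matrices. By compactness, there are $r_1>0$ and $L\ge1$ with the following property. Within complex distance $r_1$ of $\mathcal H$ and of $\Theta$, and for $x\in\mathcal X$, the maps $f$ and $g$ are holomorphic and bounded, with $\|\partial_hf\|\le\lambda':=(1+\lambda)/2$ and $\|\partial_\theta f\|\le L$.

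Compare a real run from $(h_0,\theta)\in Z$ with a complex run from $(h_0',\theta')$, where $\|h_0'-h_0\|<r_1$ and $\|\theta'-\theta\|<(1-\lambda')r_1/L$. By induction,

$$\|h_t'-h_t\|\le\lambda'\|h_{t-1}'-h_{t-1}\|+L\|\theta'-\theta\|<r_1 .$$

Thus all outputs are holomorphic and uniformly bounded on one fixed complex neighborhood of $Z$. ∎

## B Additional material for the examples

In (2), the state is $h_t=1-u\lambda^t$ with $u=1-h_0\in[-1,1]$. Zero initialization corresponds to $u=1$.

### B.1 Proof of Proposition 1

Assumptions 1 and 2 follow from Lemma 6. Define the linear forms

$$\Sigma_0(y)=\sum_ty_t,\qquad\Sigma_1(y)=\sum_{i,j}\lambda^jy_{t(i,j)},\qquad\Sigma_2(y)=\sum_t\lambda^ty_t .$$

Since $\theta^2=1$, TBPTT selects the sign of $\Sigma_0-\Sigma_1$. For each $u$, the benchmark selects the sign of $\Sigma_0-u\Sigma_2$. Thus

$$|\Sigma_2|<\Sigma_0<\Sigma_1\quad\Longrightarrow\quad\theta^*=-1,\quad\theta^{\mathrm b}=1.\tag{15}$$

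All scored states are at least $1-\lambda$. Hence $\theta^*\ne\theta^{\mathrm b}$ implies $A\ge4(1-\lambda)^2K$.

If instead $\theta^*=\theta^{\mathrm b}$, the outputs at position $m+1$ of each window $i\ge2$ differ by $\lambda^{m+1}|1-u\lambda^{(i-1)K}|\ge(1-\lambda)\lambda^{m+1}$. In both cases $A\ge c_\lambda\lambda^{2m}$, which is the final claim.

*Statement 1.* Put $\omega=\lambda^{m+1}/(1-\lambda)$. Let $\bar y$ take the values $2/(1-\lambda)^2+\omega$ and $-2/(1-\lambda)^2$ at the first two scored positions of each window, and zero elsewhere. Then

$$\Sigma_0(\bar y)=S\omega,\qquad\Sigma_1(\bar y)=(2+\lambda^{m+1})S\omega,\qquad0\le\Sigma_2(\bar y)\le\frac{3\omega}{1-\lambda}\le0.3\,S\omega .$$

So (15) applies and gives the bound on $A$. Since the windows tile, the benchmark minimizes $P$. Therefore

$$\mathcal R\ge P(0,-1)-P(0,1)=\frac{4(\Sigma_0-\Sigma_2)}{SK}\ge\frac{2\omega}K .$$

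*Statement 2.* Write $\xi=\hat\xi\mathbf 1+\xi^\perp$, where the mean $\hat\xi\sim\mathcal N(0,1/(SK))$ is independent of $\xi^\perp$. The event $0\le\sigma\hat\xi\le\omega/(2K)$ has probability at least $c_\lambda\min\{1,\lambda^m\sqrt{S/K}/\sigma\}$. On this event, the targets satisfy

$$S\omega\le\Sigma_0\le1.5\,S\omega,\qquad\Sigma_1\ge2S\omega-|\Sigma_1(\xi^\perp)|,\qquad|\Sigma_2|\le0.4\,S\omega+|\Sigma_2(\xi^\perp)| .$$

The centered variables $\Sigma_1(\xi^\perp)$ and $\Sigma_2(\xi^\perp)$ have variances at most $S\omega^2$ and $\omega^2$. By Chebyshev's inequality, both have modulus below $S\omega/2$ with probability at least $1-4/S-4/S^2\ge1/2$.

On the intersection of these two independent events, (15) applies and $\sqrt A\ge2(1-\lambda)\sqrt K$. Taking expectations proves the statement. ∎

### B.2 Proof of Proposition 2

Put $\alpha=\lambda^{m+1}$ and $\tau=\sqrt\alpha/2$, so that $\alpha\le\tau/4$. Use the state equation (2) with

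$$y_t=\theta_1+\theta_2(1-h_t),\qquad\Theta=\{(k\tau,\ k\bmod2):k\in\mathbb Z,\ |k\tau|\le1\}.$$

Assumption 1 holds with $C_0=1$ and $B=2$. The complexity of $\Theta$, however, grows with $m$. Let the four scored targets be independent standard Gaussians. Then $\varrho=0$, because $(0,0)\in\Theta$.

The TBPTT outputs are $\theta_1\mathbf 1+\theta_2\alpha v$ with $v=(1,\lambda,1,\lambda)$. The benchmark outputs are $\theta_1\mathbf 1+\theta_2u\alpha v'$ with $v'=(1,\lambda,\lambda^2,\lambda^3)$.

Write $y^{\mathrm d}=\hat y\mathbf 1+y^\perp$ with $y^\perp\perp\mathbf 1$, and consider the event

$$|\hat y|\le\tfrac12,\qquad\langle v,y^\perp\rangle\le-1,\qquad\langle v',y^\perp\rangle\le-1 .$$

It contains a neighborhood of a large multiple of $(-1,1,-1,1)$, so its probability is at least $c_\lambda$.

Up to an additive constant, the summed loss of an output vector $o$ is $\|o-\hat y\mathbf 1\|^2-2\langle o,y^\perp\rangle$. On the event, there are admissible grid points $k\tau$ of both parities within distance $\tau$ of $\hat y$.

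- For TBPTT, every odd $k$ has loss at least $2\alpha$. The best even $k$ has loss at most $4\tau^2=\alpha$.
- For the benchmark, every even $k$ has nonnegative loss. The best odd $k$, with $u=-1$, has loss at most $4(\tau+\alpha)^2-2\alpha<0$.

The two problems therefore select different parities. Their outputs differ by at least $\tau-\alpha\ge3\tau/4$ at every scored sample, so $\mathbb E\sqrt A\ge c_\lambda\lambda^{m/2}$. ∎
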